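\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\real}{\mathbb R}
\newcommand{\zah}{\mathbb Z}
\newcommand{\comp}{\mathbb C}
\newcommand{\ex}{\mathbb E}
\newcommand{\pres}{\mathcal P}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}

\begin{document}

\title{A Local Limit Theorem for Quantum Lattice Systems\\ and Reversible Conversion between Thermal States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For tensor powers of non-lattice pure entangled states, the asymptotic error of local unitary conversion depends only on the entropy and the variance of the entanglement spectrum. We extend this law to interacting thermal states and establish the statistical mechanics that the extension requires. We treat translation-invariant finite-range quantum spin systems on tori of $n$ sites, in any dimension. Unless the infinite-volume time evolution is exactly periodic, two statements hold with no assumption on phase transitions or on the decay of correlations. First, at every finite positive temperature, the energy distribution resolved to any fixed precision is asymptotically invariant under shifts of size $o(\sqrt n)$. Second, at every energy density strictly between those of zero and infinite temperature, the number of levels below $E$ obeys Boltzmann's law $N(E+a)/N(E)\to e^{\beta a}$. Hence microcanonical ensembles of any fixed width are thermal. Suppose in addition that the energy obeys the central limit theorem with finite specific heat, as it does in one dimension and at high temperature. Then it obeys the local limit theorem. Purifications of two such thermal states are convertible by local unitaries with vanishing error exactly when their entropies agree up to $o(\sqrt n)$ and their heat capacities agree to leading order. In particular, each of these thermal states is unitarily equivalent to independent qutrits, up to vanishing trace distance. Under the same central limit assumption, we find the additional condition imposed by periodic time evolution, and the exact limiting error for incommensurate spans. The latter includes lattice states for which Ito, Kumagai and Hayashi left the error open.
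\end{abstract}

\maketitle

\section{Introduction}

Many copies of a pure entangled state can be converted to copies of another by local operations and classical communication (LOCC), at the rate given by the ratio of the entropies \cite{BBPS}. If no copy may be lost, this conversion is in general irreversible \cite{KH}. Ito, Kumagai and Hayashi \cite{IKH} showed that it is reversible exactly when the two states have the same ratio of variance to entropy. For non-lattice states they showed more: under this condition, local unitary operations (LU conversion) already achieve vanishing error. Thus two numbers determine an exponentially long spectrum up to vanishing $\ell^1$ distance. The matching condition was later studied as resource resonance \cite{KCT}. Recently, Ao, Philip and Streltsov \cite{APS} determined the conversion rates without communication, and showed that the lattice span is a further obstruction.

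These results concern independent copies. However, Ref.~\cite{IKH} motivates LU conversion by the task of making one half of an entangled state look like a thermal environment, and it names statistical physics as a future application. A real environment is an interacting system. We therefore ask whether the spectrum of an interacting thermal state is also determined by two numbers, which would be its entropy and its heat capacity.

The central limit theorem cannot answer this question. It resolves the energy of $n$ spins on the scale $\sqrt n$, whereas an energy error of order one changes a Boltzmann weight by a constant factor. We need to count energy levels in arbitrarily narrow fixed windows. For independent copies, the theorem of Bahadur and Rao \cite{BaRa} does this. For an interacting system, the required smoothness of the density of states is a basic question in its own right, since it is the assumption behind the textbook derivation of the canonical distribution from a heat bath.

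For classical Gibbs fields, Dobrushin and Tirozzi \cite{DT} obtained local limit theorems by conditioning on most of the spins, which makes the others independent. Such conditioning is not available for noncommuting interactions. In the quantum case, central limit theorems are known \cite{GVV,Matsui}, and so is the equivalence of ensembles for windows of extensive width \cite{MAMW}. Assuming exponential decay of correlations, Brand\~ao and Cramer \cite{BC} reached windows of polylogarithmic width. Tasaki \cite{Tasaki} and Kuwahara and Saito \cite{KS} allowed narrower windows, placed at an energy selected for its large canonical weight. For infinite systems, a related dichotomy appears in the type of the thermal von Neumann algebra \cite{Stormer}, which governs the embezzlement of entanglement \cite{LSWW}. To our knowledge, no previous result counts the levels of a general quantum lattice Hamiltonian in a prescribed window of fixed width.

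This paper does so for translation-invariant finite-range Hamiltonians with periodic boundary conditions. The only obstruction to smoothness turns out to be exact periodicity of the time evolution. The main estimate holds in every dimension and at every finite positive temperature, including critical points and points of phase coexistence. Its proof constructs an almost local operator that has the purified thermal state and its time translate as exact eigenvectors with different eigenvalues.

The paper is organized as follows. In Sec.~\ref{sec-smooth}, we state the main estimate, the local limit theorem and Boltzmann's law for the number of levels. In Sec.~\ref{sec-LU}, we determine when thermal states are asymptotically LU convertible and give examples. Section~\ref{sec-concl} contains a summary and open problems. All proofs are given in the Appendices.

\section{Smoothness of the Energy Distribution}\label{sec-smooth}

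\subsection{Setting}

A \emph{model} is a Hermitian operator $\Phi$ acting on finitely many sites of $\zah^D$, where each site carries $\comp^d$. On a torus $\Lambda=\prod_{i=1}^D(\zah/L_i\zah)$ with $n$ sites, we put
\begin{equation}
H_n:=\sum_{x\in\Lambda}\Phi_x,\qquad Z_n(\beta):=\tr\, e^{-\beta H_n},\qquad \rho_n:=\frac{e^{-\beta H_n}}{Z_n(\beta)},
\end{equation}
where the subscript $x$ denotes translation and $0<\beta<\infty$. Limits are taken along a sequence of tori with $n\to\infty$ and $\min_iL_i/\log n\to\infty$. Estimates are meant for sufficiently large $n$, and $K$ denotes constants independent of $n$.

Let $\alpha_t$ be the Heisenberg time evolution of the infinite system. We exclude the trivial models for which $\alpha_t={\rm id}$ for all $t$. We call $T>0$ a \emph{period} if $\alpha_T={\rm id}$, and call the model \emph{aperiodic} if it has no period. Otherwise it has a least period $T$. We define the \emph{span} as
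\begin{equation}
h:=\begin{cases}0&\text{if the model is aperiodic},\\ 2\pi\beta/T&\text{otherwise}.\end{cases}
\end{equation}

The surprisal $I_n$ is the random variable obtained by measuring $-\log\rho_n=\beta H_n+\log Z_n$ in the state $\rho_n$. Its mean $S_n$ is the entropy, and its variance $V_n$ is the heat capacity. Periodicity forces the whole spectrum onto a lattice.

\begin{Prop}\label{prop-lattice}
If $h>0$, there are real numbers $a_n$ such that every value of $I_n$ is within $\eta_n$ of $a_n+h\zah$, where $\eta_n\to0$ faster than any power of $1/n$.
\end{Prop}

A tensor power $\sigma^{\otimes n}$ is the special case $D=1$, $\beta=1$, $\Phi=-\log\sigma$. Then aperiodicity is the non-lattice condition of Ref.~\cite{IKH}.

\subsection{The Main Estimate}

The fine structure of the spectrum is encoded in the characteristic function
\begin{equation}
\chi_n(t):=\tr\,\rho_ne^{itH_n}=\frac{Z_n(\beta-it)}{Z_n(\beta)}.
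\end{equation}

\begin{Thm}\label{thm-main}
Let $D$ and $\beta>0$ be arbitrary, and suppose that $(0,T_0]$ contains no period.

(a) For every positive integer $k$ there is a constant $K_k$ such that
\begin{equation}
|\chi_n(t)|\le \frac{K_k}{(1+nt^2)^{k}}\qquad(|t|\le T_0).
\end{equation}

(b) Let $\kappa$ be a function whose Fourier transform is smooth and supported in $[-T_0,T_0]$. Then the smoothed energy distribution $p_n(E):=\tr\,\rho_n\kappa(E-H_n)$ satisfies
\begin{equation}
\int|p_n'(E)|\,dE\le \frac{K}{\sqrt n}.
\end{equation}
\end{Thm}

For an aperiodic model, $T_0$ is arbitrary. Then part (b) says that the energy distribution has no structure between the scales $1$ and $\sqrt n$. Since $|\chi_n(t)|^2\ge1-t^2V_n/\beta^2$, part (a) also gives
\begin{equation}\label{varlow}
\liminf_{n\to\infty}V_n/n>0,
\end{equation}
in agreement with the variance bounds of Ref.~\cite{AAKS}.

The idea of the proof, given in Appendix~\ref{app-main}, is as follows. The number $\chi_n(t)$ is the overlap between the purification $\Omega=\rho_n^{1/2}$ and its one-sided time translate $\Omega_t=e^{itH_n}\Omega$. We construct a sum $\mathsf A_t$ of $n$ almost local terms on the doubled system such that
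\begin{equation}
\mathsf A_t\Omega=0,\qquad \mathsf A_t\Omega_t=nt\,\Omega_t .
\end{equation}
Locality alone gives $\|[\mathsf A_t,\mathsf A_t^\dagger]\|=O(n)$. Hence $\mathsf A_t/\sqrt n$ behaves like an annihilation operator, for which $\Omega$ is a vacuum and $\Omega_t$ is a coherent state of amplitude $t\sqrt n$. This makes the overlap small, and no decay of correlations is needed.

Operators annihilating $\Omega$ come from the Kubo--Martin--Schwinger (KMS) condition and are familiar from parent Hamiltonians \cite{CFHL}. The view of extensive sums as bosonic modes is due to Ref.~\cite{GVV}. The new step is the second, exact, eigenvalue equation.

\subsection{Counting Levels in Windows of Fixed Width}

We call $\beta$ \emph{regular} if $S_n/n$ and $V_n/n$ have finite limits $s$ and $v$, and $(I_n-S_n)/\sqrt{V_n}$ converges in law to the standard normal distribution. The following sufficient conditions are consequences of known results.

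\begin{Prop}\label{prop-reg}
If $D=1$, every $\beta>0$ is regular. In any dimension, $\beta$ is regular if the functions $Z_n$ have no zeros in a fixed complex neighborhood of $\beta$. In particular, every sufficiently small $\beta>0$ is regular.
\end{Prop}

Let $g_n$ be the normal density with mean $S_n$ and variance $V_n$. The next theorem says that the central limit theorem always implies the local one.

\begin{Thm}\label{thm-llt}
Let $\beta$ be regular. If the model is aperiodic, then for every $\Delta>0$,
\begin{equation}\label{llt0}
\Pr\{x-\Delta<I_n\le x\}=\Delta\, g_n(x)+o(n^{-1/2})
\end{equation}
uniformly in $x\in\real$. If $h>0$, then
\begin{equation}\label{llt1}
\Pr\{|I_n-x|\le\eta_n\}=h\, g_n(x)+o(n^{-1/2})
\end{equation}
uniformly in $x\in a_n+h\zah$.
\end{Thm}

The two propositions and Theorem~\ref{thm-llt} are proved in Appendix~\ref{app-llt}.

At a phase transition the distribution need not be normal. Moreover, energies inside a coexistence region may be very unlikely in every canonical ensemble. Nevertheless, ratios of level numbers can be determined there as well. Let $N_n(E)$ be the number of eigenvalues of $H_n$ not exceeding $E$, counted with multiplicity. We write $\pres(\beta):=\lim n^{-1}\log Z_n(\beta)$, and denote the energy densities at zero and infinite temperature by $e_0$ and $e_\infty$.

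\begin{Thm}\label{thm-ratio}
Suppose that the model is aperiodic and $e_0<e<e_\infty$. Let $\beta>0$ minimize $\beta e+\pres(\beta)$. For every sequence $E_n$ with $E_n/n\to e$ and every $a\in\real$,
\begin{equation}\label{boltz}
\lim_{n\to\infty}\frac{N_n(E_n+a)}{N_n(E_n)}=e^{\beta a}.
\end{equation}
For every $\Delta>0$, each local limit point of the microcanonical states of the windows $(E_n-\Delta,E_n]$ is a KMS state at the inverse temperature $\beta$.
\end{Thm}

The proof is in Appendix~\ref{app-ratio}. It uses neither regularity nor uniqueness of the thermal phase.

By Proposition~\ref{prop-lattice}, aperiodicity is necessary for \eqref{boltz}. Furthermore, in this generality the fixed width cannot be replaced by any prescribed $\Delta_n\to0$. To see this, choose $n_q\ge q$ with $\Delta_{n_q}<1/(2q)$ for each $q$. Choose an irrational $\lambda$ that is within $1/(4qn_q)$ of $q^{-1}\zah$ for infinitely many $q$. Independent spins with the levels $0,1,\lambda$ form an aperiodic model. For those $q$, the spectrum of $n_q$ spins has a gap wider than $\Delta_{n_q}$ between any two consecutive points of $q^{-1}\zah$.

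\section{Local Unitary Conversion between Thermal States}\label{sec-LU}

\subsection{A Criterion at Arbitrary Temperatures}

Let $\psi_n$ be a purification of $\rho_n$, where Alice holds the lattice and Bob holds the purifying system. Let $\phi_m$ be a purified thermal state of a second model on $m=m_n$ sites, where $m/n$ is bounded above and away from zero. The dimensions and the temperatures may differ, and primes denote the quantities of the second model. We embed the local Hilbert spaces in common larger ones.

With the fidelity $F$ and the Bures distance $B=\sqrt{1-F}$, the error of LU conversion is
\begin{equation}
\epsilon(\psi,\phi):=\min_{U_A,U_B}B\big((U_A\otimes U_B)\psi,\phi\big)=\sqrt{1-F(P_\psi^\downarrow,P_\phi^\downarrow)}.
\end{equation}
Here $P_\psi^\downarrow$ lists the squared Schmidt coefficients in decreasing order, $F(P,Q)=\sum_j\sqrt{P(j)Q(j)}$, and the equality is due to Ref.~\cite{VJN}. The unitaries may act on all sites of one party. The error tends to zero if and only if the two thermal states are unitarily equivalent up to vanishing trace distance.

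\begin{Thm}\label{thm-crit}
Let both models be aperiodic, at arbitrary $\beta,\beta'>0$. Choose any $\ell_n\to\infty$ with $\ell_n=o(\sqrt n)$. Let $\tilde f_n$ and $\tilde f'_m$ be the densities of $I_n$ and $I'_m$ after independent centered normal noise of standard deviation $\ell_n$ is added. Then
\begin{equation}\label{coarse}
\epsilon(\psi_n,\phi_m)^2=1-\int\sqrt{\tilde f_n(x)\tilde f'_m(x)}\,dx+o(1).
\end{equation}
The error tends to zero if and only if $I_n$ and $I'_m$ can be coupled so that $(I_n-I'_m)/\sqrt n\to0$ in probability. Moreover, $\epsilon(\psi_n,\psi_n\otimes\omega_n)\to0$ for all pure states $\omega_n$ with entanglement entropy $o(\sqrt n)$.
\end{Thm}

Thus the error, which is defined through individual eigenvalues, is determined by thermodynamic fluctuations. The last statement gives a finite-volume scale for the embezzling property studied in Ref.~\cite{LSWW}. Any $o(\sqrt n)$ ebits can be hidden in the purified thermal state, and retrieved, without communication.

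\subsection{The Asymptotic Formula at Regular Temperatures}

Following Ref.~\cite{IKH}, we also consider the error of conversion and recovery,
\begin{equation}
\delta(\psi,\phi):=\inf_{\mathcal C,\mathcal D:\,{\rm LOCC}}\big[B(\mathcal C(\psi),\phi)+B(\psi,\mathcal D\circ\mathcal C(\psi))\big].
\end{equation}
We put $\gamma(0):=1$ and $\gamma(h):=\sqrt{(4/h)\tanh(h/4)}$ for $h>0$.

\begin{Thm}\label{thm-formula}
Let $\beta$ and $\beta'$ be regular, and suppose that
\begin{equation}
\frac{V'_m}{V_n}\to C\in(0,\infty),\qquad \frac{S'_m-S_n}{\sqrt{V_n}}\to b\in\real .
\end{equation}

(a) If $hh'=0$ or $h/h'$ is irrational, then
\begin{equation}\label{formula}
\lim_{n\to\infty}\epsilon(\psi_n,\phi_m)^2=1-\gamma(h)\gamma(h')\sqrt{\frac{2}{C^{1/2}+C^{-1/2}}}\exp\left[-\frac{b^2}{4(1+C)}\right].
\end{equation}

(b) For arbitrary spans, $\epsilon(\psi_n,\phi_m)\to0$ if and only if $C=1$, $b=0$, $h=h'$, and, when $h>0$, $a_n-a'_m\to0$ modulo $h$.

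(c) If both models are aperiodic, $\delta(\psi_n,\phi_m)\to0$ if and only if $\epsilon(\psi_n,\phi_m)\to0$.

If instead $|S'_m-S_n|/\sqrt{V_n}\to\infty$, then $\epsilon(\psi_n,\phi_m)\to1$.
\end{Thm}

When the entropies are matched, $C=(s/v)(s'/v')^{-1}$. This is the conversion characteristics of Ref.~\cite{IKH}, with the specific heat in place of the variance. The ratio $v/s$ can always be reproduced by a noninteracting system.

\begin{Cor}\label{cor}
Let the model be aperiodic and $\beta$ regular. There are a qutrit state $\sigma$ and integers $m_n$ such that
\begin{equation}
\min_{U:\,{\rm unitary}}\|U\rho_nU^\dagger-\sigma^{\otimes m_n}\|_1\to0 .
\end{equation}
\end{Cor}

Theorems~\ref{thm-crit} and \ref{thm-formula} and the corollary are proved in Appendix~\ref{app-fid}.

\subsection{Examples}

Consider the XXZ model in any dimension, with nonzero transverse coupling $J$. The states with one flipped spin have energies ${\rm const}+4J\sum_i\cos k_i$, which become dense in an interval. By Proposition~\ref{prop-lattice}, the model is aperiodic. Hence Theorems~\ref{thm-main}, \ref{thm-ratio} and \ref{thm-crit} apply to the three-dimensional Heisenberg antiferromagnet, even at its critical point. Corollary~\ref{cor} applies to the Heisenberg chain at every $\beta>0$.

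The Ising chain $-J\sum_x\sigma^z_x\sigma^z_{x+1}$ with $J>0$ is periodic, with $h=4\beta J$. Suppose that it is converted to a Heisenberg chain with matching entropy and heat capacity. By \eqref{formula}, the optimal fidelity tends to $\sqrt{\tanh(\beta J)/(\beta J)}<1$.

Finally, take tensor powers of two non-maximally entangled states with $hh'=0$ or $h/h'$ irrational, and optimize the number of target copies. The optimum has $b=0$. In the notation of Ref.~\cite{IKH}, we obtain
\begin{equation}
\lim_{n\to\infty}\epsilon_n(\psi,\phi)^2=1-\gamma(h)\gamma(h')\sqrt{\frac{2}{C_{\psi\phi}^{1/2}+C_{\psi\phi}^{-1/2}}}.
\end{equation}
That paper proved the case $h=h'=0$ and asked about lattice states. Every entangled two-qubit state is a lattice state, and the formula covers almost all pairs of them. For example, the spectra $(2/3,1/3)$ and $(3/4,1/4)$ have $h=\log2$ and $h'=\log3$. For tensor powers, the fact that different spans prevent a vanishing error also follows from Ref.~\cite{APS}.

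\section{Conclusion}\label{sec-concl}

\subsection{Summary}

We have found a dichotomy for translation-invariant finite-range quantum spin systems on tori. If the time evolution is periodic, the spectrum concentrates on an arithmetic progression. Otherwise the level numbers obey Boltzmann's law at every fixed energy resolution, and thermal states are determined up to unitaries by the distribution of the surprisal on the scale $\sqrt n$. At regular temperatures this distribution is fixed by the entropy and the heat capacity. The two-parameter law of Ref.~\cite{IKH} therefore holds for interacting systems, for which it had no counterpart.

\subsection{Future Works}

We have not proved that $|\chi_n(t)|$ is exponentially small in the volume at fixed $t$, as it is for classical models. It is also open which dynamical assumptions allow windows that shrink polynomially with $n$. For positive spans with rational ratio, we have decided when the error vanishes but have not evaluated it otherwise. Finally, our unitaries are defined through the eigenbases of the Hamiltonians, and we make no claim about their circuit complexity.

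\appendix

\section{Almost Local Operators}\label{app-local}

Let $\tau$ be the tracial state of the quasi-local algebra of $\zah^D$. It is faithful. We regard a local operator as an operator on every sufficiently large torus, and on a torus we write $\alpha_z(X)=e^{izH_n}Xe^{-izH_n}$ for $z\in\comp$. For an integrable function $k$, we put
\begin{equation}
X[k]:=\int k(t)\alpha_t(X)\,dt .
\end{equation}

Let $\alpha^{(r)}_t$ be generated by the terms $\Phi_x$ inside the ball of radius $r$ around the origin. We use the Lieb--Robinson bound \cite{LR,NSY} in the following form. There are constants $K$ and $u$ such that, on every torus and in infinite volume,
\begin{equation}\label{LRb}
\|\alpha_t(A)-\alpha_t^{(r)}(A)\|\le K\|A\|(1+r_0)^De^{u|t|-(r-r_0)}
\end{equation}
whenever $A$ is supported in the ball of radius $r_0\le r$.

For $r\le\min_iL_i/3$, the evolution $\alpha^{(r)}$ is the same on a large torus and in infinite volume. Consider an operator built from local operators by finitely many sums, products, time evolutions and averages $X[k]$. By \eqref{LRb}, it converges to its infinite-volume counterpart in the following sense: for every $\varepsilon>0$, one local operator is $\varepsilon$-close to both for all large $n$.

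Let $d_r(X)$ be the norm distance from $X$ to the operators supported in the ball of radius $r$. We call a family of operators \emph{almost local} if $\|X\|$ and $r^jd_r(X)$, for each $j$, are bounded uniformly in $r$, in $n$ and in any other parameter of the family.

\begin{Lem}\label{lem-local}
Let $X$ and $Y$ be almost local.

(i) The operators $X+Y$, $XY$ and $X^\dagger$ are almost local. So is $X^{-1}$ if $\|X-1\|\le1/2$.

(ii) The operators $\alpha_t(X)$ with bounded real $t$ are almost local. So are the operators $X[k]$ if $\int|k(t)|(1+|t|)^jdt$ is bounded for each $j$.

(iii) The operator $\sum_x[X_x,Y]$ is almost local. Consequently, every fixed iterated commutator of sums of the form $\sum_xX_x$ has norm $O(n)$.
\end{Lem}

\begin{proof}
For (i), replace each operator by its normalized partial trace onto the ball. This map is contractive, fixes $1$, and changes $X$ by at most $2d_r(X)$. For the inverse, use also the resolvent identity.

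For (ii), Eq.~\eqref{LRb} gives $d_r(\alpha_t(X))\le d_{r/2}(X)+K(1+r)^De^{u|t|-r/2}$. We use this for $|t|\le r/(4u)$, and the moments of $k$ for larger $|t|$.

For (iii), approximating both factors within the radius $|x|/3$ shows that $\|[X_x,Y]\|$ decays faster than any power of $|x|$. This bounds the sum and its part with $|x|>r/2$. Each of the $O(r^D)$ other terms is approximated in the ball of radius $r$ with error $O(d_{r/2}(X)+d_r(Y))$. The last claim follows by induction from $[\sum_xX_x,\sum_yY_y]=\sum_y(\sum_x[X_x,Y])_y$.
\end{proof}

\section{Derivation of the Main Estimate}\label{app-main}

\subsection{Construction of the Annihilation Operator}

We regard operators on the torus as vectors, with $\langle\xi,\zeta\rangle=\tr\,\xi^\dagger\zeta$. This is the Hilbert space of a lattice system with $\comp^d\otimes\comp^d$ at each site. The multiplications $\mathsf L(X)\xi=X\xi$ and $\mathsf R(X)\xi=\xi X$ are $X\otimes1$ and $1\otimes X^{T}$, so they are almost local if $X$ is. The unit vectors
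\begin{equation}
\Omega:=\rho_n^{1/2},\qquad \Omega_t:=e^{itH_n}\Omega
\end{equation}
are translation invariant, and $\chi_n(t)=\langle\Omega,\Omega_t\rangle$.

\begin{Lem}\label{lem-F}
Suppose that $(0,T_0]$ contains no period. There are operators $\mathsf F_t$, continuously differentiable in $t\in[-T_0,T_0]$, such that $\mathsf F_t$ and $\partial_t\mathsf F_t$ are almost local uniformly in $t$, and
\begin{equation}\label{eigen}
\mathsf F_t\Omega=t\,\Omega,\qquad \mathsf F_t\Omega_t=0 .
\end{equation}
\end{Lem}

\begin{proof}
Convex combinations preserve \eqref{eigen}. By compactness and a smooth partition of unity, it suffices to construct $\mathsf F_t$ near each $t_0\in[-T_0,T_0]$, on a neighborhood independent of $n$.

\emph{Step 1: an operator annihilating $\Omega_t$.} Let $X=A[g]$, where $A$ is local and $g$ is a centered normal density. For complex $z$ we have $\alpha_z(X)=\int g(y-z)\alpha_y(A)\,dy$, because both sides are entire and agree for real $z$. By Lemma~\ref{lem-local}, $X^\flat:=\alpha_{-i\beta/2}(X)$ is almost local. It satisfies
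\begin{equation}\label{flat}
X\Omega=\Omega X^\flat,\qquad \alpha_t(X)\Omega_t=\Omega_tX^\flat .
\end{equation}
Define
\begin{equation}
\mathsf G_t:=\mathsf L(\alpha_t(X))-\mathsf R(X^\flat),\qquad Y_t:=\int_0^1\alpha_{yt}(i[H_n,X])\,dy .
\end{equation}
Since $tY_t=\alpha_t(X)-X$, Eq.~\eqref{flat} gives
\begin{equation}\label{Gt}
\mathsf G_t\Omega_t=0,\qquad \mathsf G_t\Omega=tY_t\Omega .
\end{equation}
We have $[H_n,X]=[H_n,A][g]$, where $[H_n,A]$ is a fixed local operator, and the same holds for the double commutator. Hence $\mathsf G_t$, $Y_t$ and their $t$-derivatives are almost local.

\emph{Step 2: choice of $A$.} If $t_0\neq0$, then $\alpha_{t_0}\neq{\rm id}$ in infinite volume, and we choose a local $A$ with $\alpha_{t_0}(A)\ne A$. If $t_0=0$, we choose a local $A$ with $[H_n,A]\ne0$, which exists because the model is nontrivial. For sufficiently narrow $g$, the infinite-volume operator $Y_{t_0}$ is then nonzero. We rescale $A$ so that $\tau(Y_{t_0}^\dagger Y_{t_0})=1$. By Appendix~\ref{app-local} and the bound on $\partial_tY_t$, there is a local operator $O$ with $\tau(O)=1$ such that
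\begin{equation}
\|Y_t^\dagger Y_t-O\|\le1/4
\end{equation}
for all large $n$ and all $t$ in a fixed neighborhood of $t_0$.

\emph{Step 3: removal of the factor $Y_t$.} Let $U_1,\dots,U_J$ be the generalized Pauli operators on the support of $O$, so that $J^{-1}\sum_jU_j^\dagger OU_j=1$. Put $\tilde U_j:=U_j[\tilde g]$, where the centered normal density $\tilde g$ is so narrow that $\|Y_t\|^2\|\tilde U_j-U_j\|\le1/4$. The width can be chosen independently of $n$, since $\|\alpha_y(U_j)-U_j\|\le|y|\,\|[H_n,U_j]\|$. Then
\begin{equation}
W_t:=\frac1J\sum_jU_j^\dagger Y_t^\dagger Y_t\tilde U_j
\end{equation}
satisfies $\|W_t-1\|\le1/2$. We define
\begin{equation}
\mathsf F_t:=\frac1J\sum_j\mathsf L(W_t^{-1}U_j^\dagger Y_t^\dagger)\,\mathsf R(\tilde U_j^\flat)\,\mathsf G_t .
\end{equation}
This operator and its derivative are almost local by Lemma~\ref{lem-local}. It annihilates $\Omega_t$ by \eqref{Gt}. Finally, $\Omega\tilde U_j^\flat=\tilde U_j\Omega$ gives
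\begin{equation}
\mathsf F_t\Omega=\frac tJ\sum_jW_t^{-1}U_j^\dagger Y_t^\dagger Y_t\,\Omega\,\tilde U_j^\flat=t\,W_t^{-1}W_t\Omega=t\,\Omega . \qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

Put $\mathsf A_t:=\sum_x(t-\mathsf F_t)_x$. By translation invariance, $\mathsf A_t\Omega=0$ and $\mathsf A_t\Omega_t=nt\,\Omega_t$. Therefore
\begin{equation}\label{ibp}
(nt)^k\chi_n(t)=\langle(\mathsf A_t^\dagger)^k\Omega,\Omega_t\rangle .
\end{equation}
We claim that
\begin{equation}\label{wick}
\|(\mathsf A_t^\dagger)^k\Omega\|^2=\langle\Omega,\mathsf A_t^k(\mathsf A_t^\dagger)^k\Omega\rangle=O(n^k)
\end{equation}
uniformly in $t$.

Consider any product of iterated commutators of $\mathsf A_t$ and $\mathsf A_t^\dagger$ that contains $2k$ of these letters in total, where single letters are allowed as factors. We show by induction on the number of factors that its expectation in $\Omega$ is $O(n^k)$. If no factor is a single letter, there are at most $k$ factors, and each has norm $O(n)$ by Lemma~\ref{lem-local}. Otherwise we move a factor $\mathsf A_t$ to the right end, or a factor $\mathsf A_t^\dagger$ to the left end, where it gives zero. Each exchange produces a product of the same kind with one factor fewer. This proves \eqref{wick}.

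Equations \eqref{ibp} and \eqref{wick} give $|\chi_n(t)|\le K(nt^2)^{-k/2}$ for every $k$. Together with $|\chi_n|\le1$, this proves (a).

Part (b) uses \eqref{ibp} in the way that integration by parts is used in Malliavin calculus. Write $\kappa(E)=\int w(t)e^{-itE}dt$, where $w$ is smooth and supported in $[-T_0,T_0]$. Define
\begin{equation}
\xi(t):=\overline{w(t)}\,\mathsf A_t^\dagger\Omega,\qquad \hat\xi(y):=\int e^{ity}\xi(t)\,dt .
\end{equation}
The derivative $\partial_t\mathsf A_t$ is also a sum of translates of an almost local operator, and it annihilates $\Omega$. Thus \eqref{wick} with $k=1$ applies to it, and $\|\xi(t)\|+\|\xi'(t)\|\le K\sqrt n$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}
\int\|\hat\xi(y)\|\,dy\le\left(\pi\int(1+y^2)\|\hat\xi(y)\|^2dy\right)^{1/2}\le K\sqrt n .
\end{equation}
Let $\mathsf P_j$ be the spectral projections of $\mathsf L(H_n)$, with eigenvalues $\lambda_j$. Equation \eqref{ibp} with $k=1$ gives
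\begin{equation}
p_n'(E)=-i\int t\,w(t)e^{-itE}\chi_n(t)\,dt=-\frac in\sum_j\langle\hat\xi(E-\lambda_j),\mathsf P_j\Omega\rangle .
\end{equation}
Hence
\begin{equation}
\int|p_n'(E)|\,dE\le\frac1n\int\sum_j\|\mathsf P_j\hat\xi(y)\|\,\|\mathsf P_j\Omega\|\,dy\le\frac1n\int\|\hat\xi(y)\|\,dy\le\frac K{\sqrt n},
\end{equation}
which proves (b).

\section{Derivation of the Local Limit Theorem}\label{app-llt}

\subsection{Proof of Proposition \ref{prop-lattice}}

Let $L=\min_iL_i$ and $U=e^{iTH_n}$. Since $\alpha_T={\rm id}$ in infinite volume, Eq.~\eqref{LRb} gives $\|[U,A]\|\le Ke^{-L/3}$ for every single-site unitary $A$. Hence $\|W^\dagger UW-U\|\le Kne^{-L/3}$ for every generalized Pauli operator $W$ on the torus. The average of $W^\dagger UW$ over $W$ is a scalar. Thus all eigenvalues of $U$ are within $2Kne^{-L/3}$ of each other. The claim follows from $L/\log n\to\infty$.

\subsection{Proof of Proposition \ref{prop-reg}}

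It suffices to find numbers $c_n$ with convergent $c_n/n$ such that, for every real $y$,
\begin{equation}\label{mgf}
\log Z_n(\beta-y/\sqrt n)-\log Z_n(\beta)-\frac{yc_n}{\sqrt n}\to\frac12\pres''(\beta)y^2 .
\end{equation}
Indeed, the moment generating function of $(H_n-c_n)/\sqrt n$ then converges to that of a normal distribution. This implies convergence in law and convergence of the moments, and the limiting variance is positive by \eqref{varlow}.

Suppose that the $Z_n$ have no zeros in a disc around $\beta$. The analytic functions $n^{-1}\log Z_n$ have real parts bounded above and converge on the real axis. By the Borel--Carath\'eodory inequality and Vitali's theorem, they converge on a smaller disc together with all derivatives. Taylor's theorem gives \eqref{mgf} with $c_n=\tr\,\rho_nH_n$. A zero-free disc around $0$, independent of $n$, exists for every finite-range model \cite{HMS}.

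Now let $D=1$. We use two theorems of Araki. The function $\pres$ is real analytic \cite{Araki69}. Also, a chain with uniformly bounded finite-range interactions, not necessarily translation invariant, has exactly one KMS state at each $\beta$ \cite{Araki75}.

Let $\beta_n\to\beta$. Cutting a system with Hamiltonian $H$ at one place means removing the sum $W$ of the terms that cross this place. The cut changes the logarithm of the partition function by
\begin{equation}\label{cut}
\beta_n\int_0^1\langle W\rangle_{\beta_n,\,H-\lambda W}\,d\lambda ,
\end{equation}
where the bracket is the Gibbs expectation. Suppose that $H$ agrees with the infinite chain on a neighborhood of the cut whose radius tends to infinity. Then every local limit of the Gibbs states in \eqref{cut} is a $\beta$-KMS state of the infinite chain with $\lambda W$ subtracted. This holds because the energy--entropy inequalities for local operators, which characterize KMS states \cite{BrRo}, pass to the limit. By uniqueness, \eqref{cut} converges to a number that does not depend on the rest of the system.

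Cutting rings of lengths $n$ and $l$ once each gives the same pair of open chains as cutting a ring of length $n+l$ twice. Hence
\begin{equation}
\varepsilon_n:=\sup_{l\ge n}\big|\log Z_n(\beta_n)+\log Z_l(\beta_n)-\log Z_{n+l}(\beta_n)\big|\to0 .
\end{equation}
We sum over $l=n,2n,\dots,(k-1)n$, divide by $k$, and let $k\to\infty$. This gives $|\log Z_n(\beta_n)-n\pres(\beta_n)|\le\varepsilon_n$. Thus \eqref{mgf} holds with $c_n=-n\pres'(\beta)$.

\subsection{Proof of Theorem \ref{thm-llt}}

Given Theorem~\ref{thm-main}, we can follow the classical Fourier argument of Gnedenko and Stone. Let $\kappa(x)=(2\pi)^{-1}\int\hat\kappa(t)e^{-itx}dt$ be integrable, with $\hat\kappa$ compactly supported. Then
\begin{equation}\label{inv}
\sqrt{V_n}\,\ex\,\kappa(x-I_n)=\frac1{2\pi}\int\hat\kappa\Big(\frac y{\sqrt{V_n}}\Big)\,\ex\Big[e^{iy(I_n-S_n)/\sqrt{V_n}}\Big]\,e^{-iy(x-S_n)/\sqrt{V_n}}\,dy .
\end{equation}
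The expectation in the integrand tends to $e^{-y^2/2}$, and its modulus is $|\chi_n(\beta y/\sqrt{V_n})|$. For an aperiodic model, Theorem~\ref{thm-main}(a) and $V_n=O(n)$ bound the integrand by $K/(1+y^2)$. Dominated convergence gives
\begin{equation}
\ex\,\kappa(x-I_n)=g_n(x)\int\kappa+o(n^{-1/2})
\end{equation}
uniformly in $x$. The indicator function of $[0,\Delta)$ lies between two such functions $\kappa$ whose integrals are arbitrarily close to $\Delta$ \cite{Vaaler}. This proves \eqref{llt0}.

If $h>0$, round $I_n$ to the nearest point of $a_n+h\zah$. This changes its characteristic function by $O(\eta_n)$ on bounded sets. The point probabilities of the rounded variable are given by \eqref{inv}, with $\hat\kappa$ replaced by $h$ times the indicator function of $[-\pi/h,\pi/h]$. Only $\chi_n(t)$ with $|t|\le\beta\pi/h=T/2$ occurs, so Theorem~\ref{thm-main}(a) applies. Since $\sqrt n\,\eta_n\to0$, the same argument proves \eqref{llt1}.

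\section{Derivation of Boltzmann's Law}\label{app-ratio}

\subsection{Standard Facts}

Put $s(e):=\beta e+\pres(\beta)$, where $\beta$ is the minimizer in Theorem~\ref{thm-ratio}. A positive minimizer exists because $\pres'(0)=-e_\infty$ and $\pres(\beta)\ge-\beta e_0$. We write $\hat k(\nu)=\int k(t)e^{i\nu t}dt$ and use the following known facts.

(F1) If $E_n/n\to e$, then $n^{-1}\log N_n(E_n)\to s(e)$ \cite{Griffiths,Ruelle}. This also follows by decoupling large cubes and applying Cram\'er's theorem.

(F2) A translation-invariant state is a $\beta$-KMS state if its entropy density minus $\beta$ times its energy density is at least $\pres(\beta)$ \cite{LaRo,BrRo}.

(F3) The $\beta$-KMS states form a weak-$*$ compact set, and each of them is faithful and invariant under $\alpha_t$. If $Y=A[k]$, where $\hat k$ is smooth and supported in $[\nu-\varepsilon,\nu+\varepsilon]$, then each of them satisfies $\omega(YY^\dagger)\le e^{-\beta(\nu-\varepsilon)}\omega(Y^\dagger Y)$ \cite{BrRo}.

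\begin{Lem}\label{lem-eq}
Let $E_n/n\to e$. Let $\sigma_n$ be translation-invariant states with $\|\sigma_n\|\le K/N_n(E_n)$ and $\tr\,\sigma_nH_n\le E_n+K$. Then every local limit point of $\sigma_n$ is a $\beta$-KMS state.
\end{Lem}

\begin{proof}
By (F1), the entropy of $\sigma_n$ is at least $ns(e)-o(n)$. Cover all but $o(n)$ sites with disjoint translates of a fixed cube. Subadditivity shows that the limit state has entropy at least $s(e)$ per site on this cube. Its energy density is at most $e$, so (F2) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm-ratio}}

We reverse the usual argument that derives detailed balance from the density of states. An operator that raises the energy by $\nu$ compares the numbers of levels at two energies. If several phases coexist, its strength depends on the phase, so we first normalize it by a macroscopic observable.

The evolution $\alpha_t$ is a unitary group for the inner product $\tau(X^\dagger Y)$. Let $\Sigma$ be the spectrum of its generator. Taking adjoints shows that $\Sigma=-\Sigma$. If $\Sigma\subset(2\pi/T)\zah$, then $\alpha_T={\rm id}$. Hence, for an aperiodic model, finite sums of elements of $\Sigma$ are dense in $\real$.

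\emph{Step 1: the operators.} Fix $\nu\in\Sigma$ and $0<\varepsilon<1$. There are a local $A$ and a smooth $\hat k$ supported in $[\nu-\varepsilon,\nu+\varepsilon]$ such that $Y:=A[k]$ is nonzero in infinite volume. By (F3), there is $c_1>0$ with $\omega(Y^\dagger Y)\ge c_1$ for all $\beta$-KMS states $\omega$. Put $c_2:=(\|k\|_1\|A\|)^2$. Choose a real polynomial $q$, of degree at most $j$ with $j\ge1$, such that
\begin{equation}
|xq(x)^2-1|\le\varepsilon\qquad(c_1\le x\le c_2).
\end{equation}
Then choose a Schwartz probability density $k_0$ with $\hat k_0$ supported in $[-\varepsilon/j,\varepsilon/j]$. On the torus, define
\begin{equation}
O:=(Y^\dagger Y)[k_0],\qquad M:=\frac1n\sum_xO_x,\qquad Q:=q(M).
\end{equation}
The matrix elements of $Y$ between energy eigenvectors are $\langle E'|Y|E\rangle=\hat k(E'-E)\langle E'|A|E\rangle$. So $Y$ changes the energy by an amount in $[\nu-\varepsilon,\nu+\varepsilon]$. Likewise, $M$ changes it by at most $\varepsilon/j$, and $Q$ by at most $\varepsilon$. We also have $0\le M\le c_2$, and $\|[Q,Y]\|=O(1/n)$ by Lemma~\ref{lem-local}.

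\emph{Step 2: their expectations.} Let $E_n/n\to e$. Let $\Pi$ be the projection onto energies at most $E_n$, and put $\langle X\rangle:=\tr\,\Pi X/N_n(E_n)$. Each of the Hermitian operators
\begin{equation}\label{three}
X=\pm(Y^\dagger Y-O),\qquad X=O-c_1,\qquad X=e^{-\beta(\nu-\varepsilon)}Y^\dagger Y-YY^\dagger
\end{equation}
has nonnegative expectation in every $\beta$-KMS state. We claim that, for $R=w(M)$ with any real polynomial $w$,
\begin{equation}\label{pos}
\liminf_{n\to\infty}\langle RXR\rangle\ge0 .
\end{equation}
Suppose that $\langle RXR\rangle$ stays below a negative constant along a subsequence. Then $\langle R^2\rangle$ is bounded away from zero there. The states $R\Pi R/\tr\,R\Pi R$ satisfy the assumptions of Lemma~\ref{lem-eq}, because $R$ is bounded, is translation invariant, and changes the energy by a bounded amount. A limit point is then a KMS state in which $X$ has negative expectation, which is a contradiction.

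By translation invariance, $\langle ROR\rangle=\langle RMR\rangle$. Thus \eqref{pos} for $X=O-c_1$ shows that every weak limit $\mu$ of the distributions of $M$ satisfies $\int w(x)^2(x-c_1)\,d\mu\ge0$ for all $w$. Hence $\mu$ is supported in $[c_1,c_2]$, and $|\langle QMQ\rangle-1|\le\varepsilon+o(1)$. The other operators in \eqref{three}, with $R=Q$, now give
\begin{align}
\langle QY^\dagger YQ\rangle&\ge1-\varepsilon-o(1),\label{low}\\
\langle YQ^2Y^\dagger\rangle=\langle QYY^\dagger Q\rangle+o(1)&\le(1+\varepsilon)e^{-\beta(\nu-\varepsilon)}+o(1).\label{up}
\end{align}

\emph{Step 3: counting.} Let $\Pi'$ be the projection onto energies at most $E_n':=E_n+\nu+2\varepsilon$. Since $YQ\Pi=\Pi'YQ\Pi$, the Hilbert--Schmidt norms satisfy
\begin{equation}
\tr\,\Pi\,QY^\dagger YQ=\|YQ\Pi\|_2^2\le\|\Pi'YQ\|_2^2=\tr\,\Pi'\,YQ^2Y^\dagger .
\end{equation}
We apply \eqref{low} at $E_n$ and \eqref{up} at $E_n'$, and obtain
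\begin{equation}
\liminf_{n\to\infty}\frac{N_n(E_n+\nu+2\varepsilon)}{N_n(E_n)}\ge\frac{1-\varepsilon}{1+\varepsilon}\,e^{\beta(\nu-\varepsilon)} .
\end{equation}
Since $\varepsilon$ is arbitrary and $N_n$ is nondecreasing, every $\nu\in\Sigma$ has the following property:
\begin{equation}
\liminf_{n\to\infty}\frac{N_n(E_n+a)}{N_n(E_n)}\ge e^{\beta\nu}\quad\text{for all $a>\nu$ and all sequences with $E_n/n\to e$.}
\end{equation}
The set of $\nu$ with this property is closed under addition, so it is dense. Letting $\nu$ increase to $a$, we see that the lower limit is at least $e^{\beta a}$. The same bound for the sequence $E_n+a$ and the shift $-a$ controls the upper limit. This proves \eqref{boltz}.

In particular, $(E_n-\Delta,E_n]$ contains $(1-e^{-\beta\Delta}+o(1))N_n(E_n)$ levels. Lemma~\ref{lem-eq} then applies to the microcanonical state of this window.

\section{Asymptotic Analysis of the Fidelity}\label{app-fid}

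\subsection{Two Exact Formulas}

For a distribution $P$, define
\begin{equation}
f_P(x):=e^{-x}\,\#\{j:-\log P(j)\le x\}.
\end{equation}
This is the probability density of the surprisal plus an independent exponential variable of mean one. The first identity below is a special case of one due to Haagerup and St\o rmer \cite{HS}; see also Ref.~\cite{LSWW}.

\begin{Lem}\label{lem-exact}
For any finite distributions $P$ and $Q$,
\begin{align}
\|P^\downarrow-Q^\downarrow\|_1&=\|f_P-f_Q\|_1,\label{l1}\\
F(P^\downarrow,Q^\downarrow)&=\frac14\int dy\int dx\,\min\{e^{-y/2}f_P(x),\,e^{y/2}f_Q(x+y)\}.\label{fid}
\end{align}
\end{Lem}

\begin{proof}
We have $-\log P^\downarrow(j)\le x$ if and only if $j\le e^xf_P(x)$. Hence
\begin{equation}
P^\downarrow(j)=\int 1\{j\le e^xf_P(x)\}\,e^{-x}dx,\qquad \sqrt{P^\downarrow(j)}=\frac12\int 1\{j\le e^xf_P(x)\}\,e^{-x/2}dx .
\end{equation}
For fixed $j$, the difference of the indicators for $P$ and $Q$ has a constant sign in $x$. Summing over $j$ gives \eqref{l1}. The second formula gives
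\begin{equation}
F(P^\downarrow,Q^\downarrow)=\frac14\iint\min\{e^xf_P(x),e^{x'}f_Q(x')\}\,e^{-(x+x')/2}dx\,dx',
\end{equation}
and we substitute $x'=x+y$.
\end{proof}

The inner integral in \eqref{fid} is at most $e^{-|y|/2}$. For fixed $y$, it is Lipschitz in $f_P$ and $f_Q$ with respect to the $L^1$ norm. By dominated convergence, we may therefore evaluate it for each fixed $y$, using $L^1$ approximations of the densities. We also use
\begin{equation}\label{geo}
\frac14\int\min\{e^{-y/2}c,\,e^{y/2}c'\}\,dy=\sqrt{cc'}\qquad(c,c'\ge0).
\end{equation}
Write $f_n$ and $f'_m$ for the densities associated with $\psi_n$ and $\phi_m$. Since $2(1-F)\le\|P-Q\|_1\le2\sqrt{1-F^2}$, Eq.~\eqref{l1} shows that
\begin{equation}\label{iff}
\epsilon(\psi_n,\phi_m)\to0\iff\|f_n-f'_m\|_1\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm-crit}}

The exponential density can be approximated within any $\varepsilon$ in $L^1$ by a function with smooth, compactly supported Fourier transform. Theorem~\ref{thm-main}(b) then gives $\|f_n(\cdot+a)-f_n\|_1\le2\varepsilon+K_\varepsilon|a|/\sqrt n$. Hence
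\begin{equation}\label{shift}
\sup_{|a|\le r_n}\|f_n(\cdot+a)-f_n\|_1\to0\qquad\text{whenever }r_n=o(\sqrt n),
\end{equation}
and the same holds for $f'_m$. By \eqref{fid} and \eqref{geo}, the optimal fidelity is $\int\sqrt{f_nf'_m}+o(1)$.

Consider the convolution of $f_n$ with the normal density of standard deviation $\ell_n$. It is $L^1$-close to $f_n$ by \eqref{shift}. It is also $L^1$-close to $\tilde f_n$, because $\ell_n\to\infty$. Thus $\|f_n-\tilde f_n\|_1\to0$, and likewise for the second model. Since $\|\sqrt f-\sqrt{\tilde f}\|_2^2\le\|f-\tilde f\|_1$, we obtain \eqref{coarse}.

Suppose that the stated coupling exists. We can choose $\ell_n$ so that $(I_n-I'_m)/\ell_n\to0$ in probability. Then $\|\tilde f_n-\tilde f'_m\|_1\to0$, and the error vanishes. Conversely, suppose that the error vanishes. By \eqref{iff}, there is a coupling in which $I_n$ and $I'_m$ become equal with probability tending to one after an exponential variable is added to each. Then $I_n-I'_m$ is bounded in probability.

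Finally, the density associated with $\psi_n\otimes\omega_n$ is $f_n$ shifted by the independent surprisal of $\omega_n$. By Markov's inequality, this shift is $o(\sqrt n)$ in probability. The last claim follows from \eqref{shift} and \eqref{l1}.

\subsection{Proof of Theorem \ref{thm-formula}}

Let $\theta_0:=1$. For $h>0$, let $\theta_h$ be the $h$-periodic function equal to $he^{-x}/(1-e^{-h})$ on $[0,h)$. Its mean is $1$, and the mean of $\sqrt{\theta_h}$ is $\gamma(h)$. We put $a_n:=0$ if $h=0$, and first show that
\begin{equation}\label{profile}
\|f_n-g_n\,\theta_h(\cdot-a_n)\|_1\to0 .
\end{equation}

We have $f_n(x)=\ex[e^{-(x-I_n)}1\{I_n\le x\}]$. In the aperiodic case, split the event $I_n\le x$ into windows of width $\Delta$. Then $f_n(x)$ lies between $e^{-\Delta}$ times the following sum and the sum itself:
\begin{equation}
\sum_{j\ge0}e^{-j\Delta}\Pr\{x-(j+1)\Delta<I_n\le x-j\Delta\}=\frac{\Delta}{1-e^{-\Delta}}\,g_n(x)+o(n^{-1/2}).
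\end{equation}
Here we used \eqref{llt0} and the bound $O(1/n)$ on the derivative of $g_n$. Since $\Delta$ is arbitrary, $f_n=g_n+o(n^{-1/2})$ uniformly.

If $h>0$, rounding $I_n$ to the lattice changes $f_n$ by $O(\eta_n)$ in $L^1$. After rounding, \eqref{llt1} and a geometric sum give $f_n=g_n\theta_h(\cdot-a_n)+o(n^{-1/2})$ uniformly. In both cases the approximating function has total mass $1+o(1)$, and all but an arbitrarily small part of it lies in an interval of length $O(\sqrt n)$. Since $f_n$ has mass one, \eqref{profile} follows.

(a) Let $\varphi_{b,C}$ be the normal density with mean $b$ and variance $C$. Insert \eqref{profile} and its analogue for $f'_m$ into \eqref{fid}, fix $y$, and substitute $x=S_n+z\sqrt{V_n}$. Up to $o(1)$, the inner integral is
\begin{equation}
\int\min\{e^{-y/2}\varphi_{0,1}(z)\,\theta_h(x-a_n),\ e^{y/2}\varphi_{b,C}(z)\,\theta_{h'}(x+y-a'_m)\}\,dz .
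\end{equation}
On a short interval of $z$, the normal densities are almost constant, while $x$ covers an interval whose length tends to infinity. If $h/h'$ is irrational, the two phases equidistribute on the product of the two circles, uniformly in their initial values. If $hh'=0$, at most one phase is present. Hence the integral converges to
\begin{equation}
\int\ex\min\{e^{-y/2}\varphi_{0,1}(z)\,\Theta,\ e^{y/2}\varphi_{b,C}(z)\,\Theta'\}\,dz ,
\end{equation}
where $\Theta$ and $\Theta'$ are the values of $\theta_h$ and $\theta_{h'}$ at independent uniform phases. Integrating over $y$ with \eqref{geo}, we find that the fidelity tends to $\gamma(h)\gamma(h')\int\sqrt{\varphi_{0,1}\varphi_{b,C}}$. The Gaussian integral gives \eqref{formula}.

(b) The conditions are sufficient by \eqref{iff} and \eqref{profile}. Conversely, let $\|f_n-f'_m\|_1\to0$. The limiting distributions of $z$ must agree, so $b=0$ and $C=1$. By symmetry we may assume $h\ge h'$, and there is nothing more to prove if $h=0$. If $h>0$, Eq.~\eqref{profile} gives
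\begin{equation}
\int f_n(x)e^{2\pi ix/h}dx=\frac{e^{2\pi ia_n/h}}{1-2\pi i/h}+o(1).
\end{equation}
If $h'<h$, the same integral of $f'_m$ tends to zero, because $\theta_{h'}$ has no Fourier component at the frequency $2\pi/h$. Hence $h'=h$. Comparing the two integrals then gives $e^{2\pi i(a_n-a'_m)/h}\to1$.

(c) Unitaries can be undone, so $\delta\le\epsilon$. Conversely, let $\delta\to0$. By the monotonicity of the Bures distance and the triangle inequality, each state can be converted to the other by LOCC with vanishing error. The optimal LOCC fidelity from $\psi$ to $\phi$ is the maximum of $F(P^\downarrow,P_\phi^\downarrow)$ over all $P$ that majorize $P_\psi$ \cite{VJN}. Therefore
\begin{equation}
\sup_k\Big|\sum_{j\le k}\big(P^\downarrow_{\psi_n}(j)-P^\downarrow_{\phi_m}(j)\big)\Big|\to0 .
\end{equation}
For any $x$ and any $y>0$, we have
\begin{equation}
\Pr\{I_n\le x\}\le\sum_{j\le e^x}P^\downarrow_{\psi_n}(j)\le\Pr\{I_n\le x+y\}+e^{-y},
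\end{equation}
and similarly for $I'_m$. Taking $y=n^{1/4}$ shows that the two limiting normal distribution functions coincide. Thus $b=0$ and $C=1$, and (b) applies.

Finally, if $|S'_m-S_n|/\sqrt{V_n}\to\infty$, the two densities concentrate on sets whose distance tends to infinity. The inner integral in \eqref{fid} then tends to zero for every $y$, so the error tends to one.

\subsection{Proof of Corollary \ref{cor}}

By \eqref{varlow}, $v>0$. Since $dS_n/d\beta=-V_n/\beta$ and $S_n\ge0$, we have $S_n(\beta)\ge\int_\beta^{2\beta}V_n(y)\,dy/y$. Fatou's lemma and \eqref{varlow} give $s>0$.

For $\lambda>0$, let $\sigma_\lambda$ have eigenvalues proportional to $(1,e^{-\lambda},e^{-\sqrt2\lambda})$. The corresponding single-site model is aperiodic and regular. Its ratio $V(\sigma_\lambda)/S(\sigma_\lambda)$ is continuous, tends to $0$ as $\lambda\to0$, and tends to infinity as $\lambda\to\infty$. Choose $\sigma=\sigma_\lambda$ for which this ratio equals $v/s$, and put $m_n=\lfloor S_n/S(\sigma)\rfloor$. Then $b=0$ and $C=1$, and Theorem~\ref{thm-formula}(b) completes the proof.

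\end{document}
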